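\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Om}{\Omega_{\beta,\tau,\rho}}

\title[The exact region determined by $\beta$, $\tau$ and $\rho$]{The exact region determined by Blomqvist's beta, Kendall's tau and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find all triples $(\beta,\tau,\rho)$ that occur as Blomqvist's beta, Kendall's tau and Spearman's rho of a bivariate copula.
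They are given by $-1\le\beta\le1$, $\frac14(1+\beta)^2-1\le\tau\le1-\frac14(1-\beta)^2$ and $L(\beta,\tau)\le\rho\le-L(-\beta,-\tau)$, where each value of $L$ is the minimum of finitely many explicit algebraic expressions.
Every such triple is attained by a shuffle of $M$.
This refines the exact $(\tau,\rho)$-region of Schreyer, Paulin and Trutschnig, and it shows that the three coefficients obey constraints which do not follow from the three pairwise regions.
For $\tau>\frac14(1+\beta)^2$ the lower bound is proved by counting triples of points.
For smaller $\tau$ it is proved by solving an extremal problem for weighted graphs.
\end{abstract}

\maketitle

\section{Introduction}

Kruskal's survey \cite{Krus} of ordinal association is built around three coefficients: the quadrant measure, now called Blomqvist's beta \cite{Bl50}, Kendall's tau and Spearman's rho.
Each of them compares the probabilities of concordance and discordance.
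An observation is compared with the pair of medians in the first case, with a second observation in the second, and with a point drawn from the product of the margins in the third.
The possible values of any two of these coefficients are known.
We determine the possible values of all three.

Let $\II\coloneqq[0,1]$, and let $\CC$ be the set of bivariate \emph{copulas}, that is, of distribution functions of probability measures on $\II^2$ whose margins are uniform; see \cite{Nels}.
The copula $M(u,v)\coloneqq\min\{u,v\}$ spreads its mass along the main diagonal.
For $C\in\CC$ the three coefficients are
\[
\beta(C)\coloneqq4C\bigl(\tfrac12,\tfrac12\bigr)-1,\quad
\tau(C)\coloneqq4\int_{\II^2}C\de C-1,\quad
\rho(C)\coloneqq12\int_{\II^2}C(u,v)\de u\de v-3.
\]

The regions of $\beta$ with $\tau$ and with $\rho$ are classical; see \cite{Krus}, \cite[Exercise~5.17]{Nels} and \cite{KoBuKoMoOm19}.
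The pair $(\tau,\rho)$ is much harder.
Daniels \cite{Dani} proved that $|3\tau-2\rho|\le1$, and Durbin and Stuart \cite{DuSt} added two quadratic inequalities.
The exact region, which is not convex and has infinitely many boundary arcs, was found more than sixty years later by Schreyer, Paulin and Trutschnig \cite{ScPaTr}.
With the recent papers \cite{AnRo26,AnRoSt26}, all pairwise regions among $\beta$, $\tau$, $\rho$, Spearman's footrule $\phi$ and Gini's gamma $\gamma$ are known.
Regions of three coefficients have been obtained for $(\beta,\phi,\gamma)$ in \cite{KoBuMo26}, for $(\phi,\gamma,\tau)$ in \cite{KoBuLaMoSt} and for $(\beta,\phi,\tau)$ in \cite{FeTr26}.
The last of these papers is our starting point.
Ferbar Tratar et al.\ show there that $\beta$ places no further restriction on $\tau$ when $\phi$ is given, and they point out that regions involving $\rho$ seem to be considerably more difficult.

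We replace Spearman's footrule by Spearman's rho and study
\[
\Om\coloneqq\bigl\{(\beta(C),\tau(C),\rho(C))\mid C\in\CC\bigr\}.
\]
For a given $\beta\in[-1,1]$ we always write
\begin{equation}\label{eq:bck}
b\coloneqq\tfrac14(1+\beta),\qquad c\coloneqq\tfrac14(1-\beta),\qquad k\coloneqq2b=1-2c.
\end{equation}
Thus $b,b,c,c$ are the masses of the four quadrants cut out by the medians, and the exact $(\beta,\tau)$-region is $k^2-1\le\tau\le1-4c^2$.

For $s\ge0$ define $\psi_s\colon[0,s^2]\to[0,s^3]$ by $\psi_s(0)\coloneqq0$ and
\begin{equation}\label{eq:psi}
\psi_s(x)\coloneqq\frac{s^3}{n^2}+\frac{3s}{n}\Bigl(x-\frac{s^2}{n}\Bigr)-\frac{n-2}{\sqrt{n(n-1)}}\Bigl(x-\frac{s^2}{n}\Bigr)^{3/2}
\end{equation}
for $s^2/n\le x\le s^2/(n-1)$ and $n=2,3,\dots$.
Up to scaling, this is the boundary function of \cite{ScPaTr}.
Let $x_*\coloneqq jk^2+(1-c-jk)^2$ with $j\coloneqq\lfloor(1-c)/k\rfloor$, and let $x_*\coloneqq0$ if $k=0$.
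Put
\begin{equation}\label{eq:F}
\begin{aligned}
F_1(e)&\coloneqq6b^3+\min\bigl\{\psi_b(x_1)+\psi_b(x_2)+\psi_c(x_3)+\psi_c(x_4)\mid \textstyle\sum_ix_i=e-2b^2\bigr\},\\
F_2(e)&\coloneqq\min\bigl\{\psi_{1-c}(x_1)+\psi_c(x_2)\mid x_1+x_2=e,\ x_1\ge x_*\bigr\},
\end{aligned}
\end{equation}
and $F\coloneqq\min\{F_1,F_2\}$.
Each $x_i$ ranges over the domain of its function, and $\min\emptyset=+\infty$.
The boundary function $L$ is defined by
\begin{equation}\label{eq:L-low}
L(\beta,\tau)\coloneqq2F\Bigl(\frac{1+\tau}{2}\Bigr)-1
\end{equation}
for $k^2-1\le\tau\le k^2$, and by
\begin{equation}\label{eq:L-high}
L(\beta,\tau)\coloneqq\frac{3\tau-1}{2}+\frac32\min\Bigl\{\frac{(1-\tau)(\tau-k^2)}{4c},\ c(w+c-k)(3k+c-w)\Bigr\}
\end{equation}
for $k^2<\tau\le1-4c^2$, where $w\coloneqq\sqrt{\tau-k^2+(k-c)^2}$.

\begin{theorem}[Exact $(\beta,\tau,\rho)$-region]\label{thm:main}
The region $\Om$ is the set of all $(\beta,\tau,\rho)\in\RR^3$ such that $-1\le\beta\le1$,
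\[
\tfrac14(1+\beta)^2-1\le\tau\le1-\tfrac14(1-\beta)^2
\quad\text{and}\quad
L(\beta,\tau)\le\rho\le-L(-\beta,-\tau).
\]
Each of its points is attained by a shuffle of $M$.
\end{theorem}

No continuous optimization is needed to evaluate $L$.
We have $L(\beta,k^2-1)=12b^3-1$.
For $k^2-1<\tau\le k^2$, all variables in \eqref{eq:F} but one can be restricted to an explicit finite set, and the remaining one is then fixed by the constraint; see Corollary~\ref{cor:finite}.

The region is symmetric about the origin.
Its lower surface $\rho=L(\beta,\tau)$ meets its upper surface over the two parabolas bounding the $(\beta,\tau)$-region.
The two parts \eqref{eq:L-low} and \eqref{eq:L-high} of the lower surface are separated by the curve $\tau=k^2$, $\rho=\frac12(3k^2-1)$, which lies in the plane $3\tau-2\rho=1$ of Daniels and is traced by the cyclic shifts $u\mapsto u+c\pmod 1$.
Since $\Om$ projects onto the region of \cite{ScPaTr}, it is not convex.
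In contrast to the region of \cite{FeTr26}, it is also not determined by its three planar projections.
For instance, if $\beta=\tau=0$, then the pairwise regions allow all $|\rho|\le\frac12$, whereas the exact range is $|\rho|\le\frac{13}{32}$ (Example~\ref{ex:zero}).

The main work is to prove that $\rho\ge L(\beta,\tau)$.
For $\tau>k^2$ we count the triples of points that contain an odd number of discordant pairs, sorted by the quadrants in which they lie.
The relevance of these triples to $\tau$ and $\rho$ is known from \cite[Lemma~3.2]{ScPaTr}.
For $\tau\le k^2$ we pass to the graph of concordant pairs and contract the two quadrants on the main diagonal to one vertex with a random neighbourhood.
We then show that the rest of the graph may be taken to be a disjoint union of cliques, and we solve the remaining problem about the sizes of the cliques.
Shifting weight between vertices is a classical device \cite{MoSt} that is also central in \cite{ScPaTr}, and optimality conditions obtained by changing edges were used for triangle densities in \cite{Razb}.
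What we need here is the combination of such an edge condition with a second-order condition on the weights (Proposition~\ref{prop:marked}).

Section~\ref{sec:prelim} contains the combinatorial description of $\tau$ and $\rho$ and two lemmas on sums of squares and cubes.
Shuffles on the lower surface are constructed in Section~\ref{sec:seeds}.
Their optimality is proved in Sections~\ref{sec:high} and~\ref{sec:low}.
In Section~\ref{sec:proof} we fill in the region and derive two corollaries, and Section~\ref{sec:conclusion} lists some further questions.

\section{Preliminaries}\label{sec:prelim}

The coefficients $\beta$, $\tau$ and $\rho$ are continuous in the uniform metric, in which $\CC$ is compact.
They are nondecreasing in the pointwise order, and they change sign when one coordinate is reflected \cite[Chapter~5]{Nels}.
We rely on two known results.

\begin{proposition}[Known bivariate bounds]\label{prop:known}
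\leavevmode
\begin{enumerate}
\item[(i)] The copulas with a given value of $\beta$ form a convex set with a pointwise least element $C^-$ and a pointwise greatest element $C^+$, and $\tau(C^-)=k^2-1$, $\tau(C^+)=1-4c^2$.
\item[(ii)] Every copula satisfies $\frac12(1+\rho)\ge\psi_1\bigl(\frac12(1+\tau)\bigr)$.
\end{enumerate}
\end{proposition}

For (i) see \cite[Theorem~3.2.3]{Nels} and \cite[Theorem~5]{KoBuKoMoOm19}.
Part (ii) is \cite[Theorem~3.6]{ScPaTr} after an affine change of variables.

Two points of the plane are \emph{concordant} if one lies to the upper right of the other, and \emph{discordant} if one lies to the lower right of the other.
All our measures have continuous margins, so ties can be ignored.
For a finite measure $\mu$, let $e(\mu)$ be the $\mu^{\otimes2}$-measure of the set of concordant pairs.
Let $f(\mu)$ be the $\mu^{\otimes3}$-measure of the set of triples containing at least two concordant pairs.
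A triple is \emph{odd} if it contains one or three discordant pairs.
By the \emph{mass} of a set of unordered pairs or triples we mean its product measure divided by $2$ or $6$, respectively.
The mass of the odd triples is denoted by $B(\mu)$.

\begin{lemma}[Pairs and triples]\label{lem:ef}
For the measure of any copula we have
\[
\tau=2e-1,\qquad\rho=2f-1=\tfrac12(3\tau-1)+6B,
\]
and the discordant pairs have mass $\frac14(1-\tau)$.
\end{lemma}

\begin{proof}
The statements about pairs restate the probabilistic definition of $\tau$.
Let $(X,Y)$ be distributed according to the copula, so that $\frac12(1+\rho)=3\EE(X+Y-1)^2$.
The number $x+y-1$ is the measure of the set of points below $(x,y)$ minus the measure of the set of points above it, in the coordinatewise order.
Hence, for three independent points,
\[
3\EE(X+Y-1)^2=\mathbb P(\text{one is greatest})+\mathbb P(\text{one is least})-\mathbb P(\text{they form a chain}).
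\]
This is the probability that there is a greatest or a least point, which equals $f$.
Finally, if a triple contains $j$ concordant pairs, then $2\cdot\mathbf 1_{\{j\ge2\}}=j-1+\mathbf 1_{\{\text{the triple is odd}\}}$.
Taking expectations gives $2f=3e-1+6B$.
\end{proof}

A \emph{shuffle of $M$} is obtained by cutting the support of $M$ into finitely many vertical strips, permuting them and possibly reflecting some of them \cite{Miku}.
It is \emph{straight} if no strip is reflected.
We recall the standard approximation from \cite{Miku}.
Let $C\in\CC$, let $n$ be even, and let $m_{ij}$ be the measures of the cells of the uniform $n\times n$ grid.
Cut the $i$th column into strips of widths $m_{i1},\dots,m_{in}$ and the $j$th row into bands of heights $m_{1j},\dots,m_{nj}$.
Place the mass $m_{ij}$ on the main diagonal of the square in which the corresponding strip and band meet.
The resulting straight shuffle $C^{[n]}$ agrees with $C$ on the grid.
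Thus $\beta(C^{[n]})=\beta(C)$ and $|C^{[n]}-C|\le2/n$, and every segment of $C^{[n]}$ lies in one quadrant.
For fixed $n$, the numbers $\tau(C^{[n]})$ and $\rho(C^{[n]})$ are polynomials in the $m_{ij}$, so they depend continuously on $C$.

A \emph{weighted graph} is a finite set of vertices with weights $w_i\ge0$ and a reflexive symmetric relation $\sim$.
For a set $X$ of vertices, $|X|$ denotes its total weight.
We put $e(X)\coloneqq\sum w_iw_j$, summed over the ordered pairs in $X$ with $i\sim j$.
We put $f(X)\coloneqq\sum w_iw_jw_l$, summed over the ordered triples in $X$ for which at least two of $i\sim j$, $j\sim l$, $i\sim l$ hold.
Repeated vertices are allowed in both sums.
The segments of a straight shuffle, weighted by their widths and joined when they are concordant, form a weighted graph with the same $e$ and $f$ as the shuffle.
Any set $X$ of these segments forms, after closing the gaps and rescaling, another straight shuffle.
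Proposition~\ref{prop:known}(ii) therefore gives
\begin{equation}\label{eq:SPT}
f(X)\ge\psi_{|X|}\bigl(e(X)\bigr).
\end{equation}

A \emph{list} is a finite sequence $u$ of nonnegative numbers, called its \emph{blocks}.
We write $p_2(u)\coloneqq\sum u_i^2$ and $p_3(u)\coloneqq\sum u_i^3$.
Following \cite{ScPaTr}, we call a list a \emph{prototype} if, up to order and zero blocks, it has the form $(r,\dots,r,r_0)$ with $0\le r_0\le r$.
Among the prototypes with sum $s>0$, the value $x=p_2(u)$ increases strictly with $r$ and runs through $(0,s^2]$.
Writing $r=s/n+d$ and $r_0=s/n-(n-1)d$, one finds $x=s^2/n+n(n-1)d^2$ and $p_3(u)=\psi_s(x)$.
In particular, the condition $x_1\ge x_*$ in \eqref{eq:F} says that the corresponding prototype has a block of size at least $k$.

By \eqref{eq:psi}, the function $\psi_s$ is continuous.
It is concave on each interval $[s^2/n,s^2/(n-1)]$, with right derivative $3s/n$ at the left endpoint.
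Hence
\begin{equation}\label{eq:slope}
\psi_s(x')-\psi_s(x)\le\tfrac32s(x'-x)\qquad\text{for }0\le x\le x'\le s^2.
\end{equation}
The next lemma is a local form of \cite[Lemma~4.2]{ScPaTr}.

\begin{lemma}[Prototypes]\label{lem:proto}
If a list with sum $s$ is not a prototype, then an arbitrarily small change of its blocks decreases $p_3$ and preserves $s$ and $p_2$.
Consequently, $p_3(u)\ge\psi_s(p_2(u))$ for every list $u$ with sum $s$.
\end{lemma}

\begin{proof}
There are three blocks $u_1>u_2\ge u_3>0$.
The triples with the same sum and sum of squares are $\bar u+R\cos(t+2\pi j/3)$, $j=1,2,3$, with fixed $\bar u$ and $R>0$.
Their sum of cubes is a constant plus $\frac34R^3\cos3t$.
It has a local minimum only when $\cos3t=-1$, that is, when the two largest entries are equal.
This proves the first claim, and the second follows by compactness.
\end{proof}

For two blocks with sum $\sigma$ we have
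\begin{equation}\label{eq:two}
u_1^3+u_2^3=\tfrac32\sigma(u_1^2+u_2^2)-\tfrac12\sigma^3.
\end{equation}
So, when weight is moved between them, $p_3$ changes by $\frac32\sigma$ times the change of $p_2$.

\begin{lemma}[Merging blocks]\label{lem:merge}
Let $u$ be a list with sum $s$ that has a block $a>0$ and whose other blocks are at most $r$.
Then $s^2-p_2(u)\ge2a(s-a)$.
For every $y\in[0,s^2-p_2(u)]$ there is a list $u'$ with sum $s$ and with a block of size at least $a$ such that $p_2(u')=p_2(u)+y$ and
\[
p_3(u')-p_3(u)\le\tfrac32\,y\,\min\Bigl\{s,\ a+\max\Bigl\{r,\frac{y}{2a}\Bigr\}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first claim is clear.
We may assume that $r$ is the largest of the other blocks.
Merge $a$ and $r$ by moving weight continuously from the smaller to the larger one.
Then move the remaining blocks, one after another, into the merged block.
During this process $p_2$ increases continuously to $s^2$.
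Let $h(y)$ be the increase of $p_3$ at the moment when $p_2$ has increased by $y$.
By \eqref{eq:two}, we have $h'\le\frac32s$ throughout, and $h'=\frac32(a+r)$ on $(0,2ar)$.
Later, while a block $v\le r$ is being moved into a merged block of initial size $a+z$, we have $z\ge r$ and $y\ge2az$.
Thus $h'(y)=\frac32(a+z+v)\le\frac32(a+y/a)$.
Integration gives $h(y)\le\frac32\bigl(ay+y^2/(2a)\bigr)$ for $y\ge2ar$.
\end{proof}

\section{Realizing the lower surface of the region \texorpdfstring{$\Om$}{Omega}}\label{sec:seeds}

Let $\mu$ and $\mu'$ be shuffles rescaled to squares with sides $s$ and $s'$, and to total measures $s$ and $s'$.
We write $\mu\oplus\mu'$ for the ordinal sum, in which $\mu'$ is placed to the upper right of $\mu$.
We write $\mu\ominus\mu'$ when $\mu'$ is placed to the lower right of $\mu$.
Both $e$ and $f$ are additive under $\ominus$, whereas
\begin{equation}\label{eq:oplus}
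\begin{aligned}
e(\mu\oplus\mu')&=e(\mu)+e(\mu')+2ss',\\
f(\mu\oplus\mu')&=f(\mu)+f(\mu')+3ss'(s+s').
\end{aligned}
\end{equation}
Let $M_s$ be an increasing segment of width $s$.
For $0<x\le s^2$, let $u_1\le\dots\le u_n$ be the prototype with sum $s$ and $p_2(u)=x$, and put $T_{s,x}\coloneqq M_{u_1}\ominus\dots\ominus M_{u_n}$.
Let $T_{s,0}$ be a decreasing segment of width $s$.
In all cases $e(T_{s,x})=x$ and $f(T_{s,x})=\psi_s(x)$.
The range $k^2-1\le\tau\le k^2$ corresponds to $2b^2\le e\le e^*$, where
\[
e^*\coloneqq\tfrac12(1+k^2)=c^2+(1-c)^2.
\]

\begin{proposition}[Realizing the part $\tau\le k^2$]\label{prop:seed-low}
Let $\beta\in[-1,1]$ and $k^2-1\le\tau\le k^2$.
Then $L(\beta,\tau)$ is finite, and $(\beta,\tau,L(\beta,\tau))$ is attained by one of the shuffles
\[
T_{c,x_3}\ominus\bigl(T_{b,x_1}\oplus T_{b,x_2}\bigr)\ominus T_{c,x_4}
\qquad\text{or}\qquad
T_{1-c,x_1}\ominus T_{c,x_2}\quad(x_1\ge x_*).
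\]
\end{proposition}

\begin{proof}
The function $F_1$ is finite on $[2b^2,k^2+2c^2]$ and $F_2$ is finite on $[x_*,e^*]$.
Since $x_*\le k^2+c^2$, these intervals cover $[2b^2,e^*]$.

The first shuffle gives measure $b$ to $[0,\frac12]^2$.
By \eqref{eq:oplus}, its values of $e$ and $f$ are those in the definition of $F_1$.
The second shuffle has the values of $e$ and $f$ in the definition of $F_2$.
If $x_1>0$, the last segment of $T_{1-c,x_1}$ has some width $r\ge k$ and lies on the line $v=u+r-k$, and the preceding segments lie in $u\le c$.
Hence the lower right quadrant carries exactly $T_{c,x_2}$ and has measure $c$.
The same is true if $x_1=0$, because then $k=0$ and $c=\frac12$.
So both shuffles have the prescribed $\beta$, and Lemma~\ref{lem:ef} completes the proof.
\end{proof}

Now let $k^2<\tau\le1-4c^2$.
Since $1-4c^2-k^2=4kc$, this forces $kc>0$, and
\begin{equation}\label{eq:x}
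x\coloneqq\tfrac14(1-\tau)-c^2\in[0,kc).
\end{equation}
Let $s=s(x)\in[0,\min\{k,c\}]$ be the smaller root of $s(k+c-s)=x$.
Then $kc-x=(c-s)(k-s)$.
Define
\begin{equation}\label{eq:B12}
\begin{aligned}
B_1(x)&\coloneqq c(kc-x)+x(kc-x)/c,\\
B_2(x)&\coloneqq c(kc-x)+2cs(c-s)=c(c-s)(k+s).
\end{aligned}
\end{equation}
Since $4(kc-x)=\tau-k^2$ and $s=\frac12(k+c-w)$, formula \eqref{eq:L-high} can be written as
\begin{equation}\label{eq:L-B}
L(\beta,\tau)=\tfrac12(3\tau-1)+6\min\{B_1(x),B_2(x)\}.
\end{equation}

\begin{proposition}[Realizing the part $\tau>k^2$]\label{prop:seed-high}
Let $k^2<\tau\le1-4c^2$, and put $t\coloneqq x/c$ and $h\coloneqq\frac12(k-t)$.
Then $(\beta,\tau,L(\beta,\tau))$ is attained by one of the shuffles
\[
M_h\oplus(M_{c+t}\ominus M_c)\oplus M_h
\qquad\text{or}\qquad
\bigl(M_b\oplus(M_c\ominus M_{c-s})\oplus M_b\bigr)\ominus M_s.
\]
\end{proposition}

\begin{proof}
In the first shuffle the segment $M_c$ lies in the lower right quadrant, because $h+c\le\frac12$, and the other segments lie on or above the main diagonal.
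The discordant pairs have mass $c(c+t)=c^2+x$.
The odd triples have mass $c(c+t)\cdot2h=B_1(x)$.

In the second shuffle the lower left quadrant carries exactly the first segment $M_b$.
The discordant pairs have mass $c(c-s)+s(1-s)=c^2+x$.
An odd triple consists of a point of $M_c$, a point of $M_{c-s}$ and a point of one of the other three segments, so $B=c(c-s)(k+s)=B_2(x)$.
Now apply Lemma~\ref{lem:ef} and \eqref{eq:L-B}.
\end{proof}

\section{The lower bound for \texorpdfstring{$\tau>k^2$}{large tau}}\label{sec:high}

From now on $A$, $D$, $P$ and $Q$ denote the lower left, upper right, upper left and lower right quadrants.
We put $K\coloneqq A\cup D$ and $O\coloneqq P\cup Q$, and we write $|X|$ for the measure of a set $X$ under the copula.
Thus $|A|=|D|=b$, $|P|=|Q|=c$ and $|K|=k$.
All pairs in $A\times D$ are concordant, and all pairs in $P\times Q$ are discordant.

\begin{proposition}[Lower bound for $\tau>k^2$]\label{prop:high}
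Every copula with $\tau>k^2$ satisfies $\rho\ge L(\beta,\tau)$.
\end{proposition}

\begin{proof}
We have to show that $B\ge\min\{B_1(x),B_2(x)\}$, with $x$ as in \eqref{eq:x}.
Let $\alpha$ be the mass of the discordant pairs that lie within $P$ or within $Q$.
For $z\in K$, let $X_z$ be the set of points of $O$ discordant with $z$, provided that this set has measure at most $c$.
Otherwise let $X_z$ be its complement in $O$, and call $z$ \emph{reversed}.
Then $\ell_z\coloneqq|X_z|\in[0,c]$.
Let $m$ and $\sigma^2$ be the mean and variance of $\ell_z$ under the normalized measure on $K$.
Define $m_A,\sigma_A^2$ and $m_D,\sigma_D^2$ in the same way on $A$ and on $D$.
Put
\[
\xi\coloneqq km+\alpha,\qquad\omega\coloneqq m(c-m)-\alpha.
\]
Counting discordant pairs shows that $\xi\le x$.
We estimate the mass of the odd triples according to their number of points in $K$.

\emph{No point in $K$.}
A discordant pair in one of $P$, $Q$ forms an odd triple with every point of the other.
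These triples have mass $c\alpha$.

\emph{One point in $K$.}
A point $z\in K$ and a pair in $O$ form an odd triple if and only if the pair is either discordant or separated by $X_z$, but not both.
Let $p\coloneqq|X_z\cap P|$ and $q\coloneqq|X_z\cap Q|$.
The pairs in $P\times Q$ contribute $pq+(c-p)(c-q)=c(c-\ell_z)+2pq$.
The separated pairs within $P$ or within $Q$ have mass $\ell_z(c-\ell_z)+2pq$, so the pairs within $P$ or $Q$ contribute at least $|\ell_z(c-\ell_z)+2pq-\alpha|$.
The sum of the two contributions is at least $c(c-\ell_z)+|\ell_z(c-\ell_z)-\alpha|$.
After integration over $K$, the odd triples of this kind have mass at least
\[
kc(c-m)+k|\omega-\sigma^2|.
\]

\emph{Two points in $K$.}
Fix $z,z'\in K$ and write $\ell\coloneqq\ell_z$, $\ell'\coloneqq\ell_{z'}$.
The set $Y$ of points of $O$ that form an odd triple with $z,z'$ is either $X_z\triangle X_{z'}$ or its complement in $O$.
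In the second case $|Y|\ge2c-\ell-\ell'$.
So in both cases
\begin{equation}\label{eq:same}
|Y|\ge|\ell-\ell'|\ge(\ell-\ell')^2/c.
\end{equation}
For $z\in A$ and $z'\in D$ we claim that
\begin{equation}\label{eq:cross}
|Y|\ge\ell+\ell'-2(\ell\ell'+\alpha)/c.
\end{equation}
If exactly one of $z,z'$ is reversed, then we are in the second case, and \eqref{eq:cross} follows from $(c-\ell)(c-\ell')\ge0$.
Otherwise $Y=X_z\triangle X_{z'}$.
A point of $Q$ that is discordant with both $z$ and $z'$ is lower than $z$ and further right than $z'$.
A point of $Q$ that is concordant with both is higher than $z$ and further left than $z'$.
Two such points are therefore discordant, and the same holds in $P$.
Let $i\coloneqq|X_z\cap X_{z'}|$ and $j\coloneqq|X_z\cup X_{z'}|$.
Each of $P$ and $Q$ has measure at least $c-j$ outside $X_z\cup X_{z'}$, so $\alpha\ge i(c-j)$.
Since $i+j=\ell+\ell'$ and $i\le\min\{\ell,\ell'\}$, we have $ij\le\ell\ell'$.
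Hence $ci\le\ell\ell'+\alpha$, and \eqref{eq:cross} follows from $|Y|=\ell+\ell'-2i$.

Integrate \eqref{eq:same} over the unordered pairs within $A$ and within $D$, and \eqref{eq:cross} over $A\times D$.
We have $2m=m_A+m_D$ and $2\sigma^2=\sigma_A^2+\sigma_D^2+2(m^2-m_Am_D)$.
So the mass $B'$ of the odd triples with exactly two points in $K$ satisfies
\[
B'\ge\frac{b^2}{c}\bigl(\sigma_A^2+\sigma_D^2+2cm-2m_Am_D-2\alpha\bigr)=\frac{k^2}{2c}(\omega+\sigma^2).
\]

\emph{Combining the estimates.}
Let $R\coloneqq k|\omega-\sigma^2|+B'\ge0$.
The three estimates give
\begin{equation}\label{eq:B-R}
B\ge c(kc-\xi)+2c\alpha+R.
\end{equation}
Since $k|\omega-\sigma^2|\ge\min\{k,k^2/(2c)\}(\omega-\sigma^2)$ and $k+2c=1$, we also have
\[
R\ge\kappa\omega,\qquad\text{where }\kappa\coloneqq\min\Bigl\{\frac{k^2}{c},\frac{k}{2c}\Bigr\}.
\]
Let $s\coloneqq s(\xi)$.
If $m\le s$, then $\alpha\ge\xi-ks=s(c-s)$, and \eqref{eq:B-R} gives $B\ge B_2(\xi)$.
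Otherwise $s<m\le\xi/k$.
For fixed $\xi$, the expression
\[
2c\alpha+\kappa\omega=2c(\xi-km)+\kappa\bigl(m(k+c-m)-\xi\bigr)
\]
is concave in $m$.
It equals $2cs(c-s)$ at $m=s$ and $\kappa\xi(kc-\xi)/k^2$ at $m=\xi/k$.
If $k\le\frac12$, the latter value is $\xi(kc-\xi)/c$.
If $k\ge\frac12$, then $k-c\ge\frac14\ge4c^2$, and the latter value is
\[
\frac{s(k+c-s)(c-s)(k-s)}{2ck}\ge\frac{s(c-s)(k-c)}{2c}\ge2cs(c-s).
\]
In all cases $B\ge\min\{B_1(\xi),B_2(\xi)\}$.

It remains to pass from $\xi$ to $x$.
The function $B_1$ is concave, and so is $B_2$, because $B_2'=c-2kc/(k+c-2s)$ decreases.
Both functions equal $kc^2$ at $0$.
One of the derivatives $B_1'(0)=k-c$ and $B_2'(0)=c(c-k)/(c+k)$ is nonpositive.
Thus $\min\{B_1,B_2\}$ is concave with nonpositive initial slope, and hence nonincreasing.
Since $\xi\le x$, the proof is complete.
\end{proof}

\section{The lower bound for \texorpdfstring{$\tau\le k^2$}{small tau}}\label{sec:low}

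By Lemma~\ref{lem:ef}, the inequality to be proved is $f\ge F(e)$ for $e\le e^*$.
Note that $F$ is lower semicontinuous, since the functions $\psi_s$ are continuous on compact intervals.
We establish the inequality for three increasingly general kinds of finite objects, and then for copulas.

A \emph{simple configuration} consists of a list $u$ with sum $1-c=k+c$ that has a block of size at least $k$, and a list $u'$ with sum $c$.
Its values are $e\coloneqq p_2(u)+p_2(u')$ and $f\coloneqq p_3(u)+p_3(u')$.

\begin{lemma}[Simple configurations]\label{lem:simple}
Every simple configuration satisfies $f\ge F(e)$.
\end{lemma}

\begin{proof}
We may assume that $u$ minimizes $p_3$ among the lists with the same length, sum and $p_2$ that have a block of size at least $k$.
We use Lemma~\ref{lem:proto}.
If the largest block of $u$ exceeds $k$, then $u$ is a prototype with $p_2(u)\ge x_*$, and so $f\ge F_2(e)$.
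Otherwise $u$ consists of the block $k$ and a list with sum $c$.
Since $k^2=2b^2+b^2+b^2$ and $k^3=6b^3+2\psi_b(b^2)$, we then have $f\ge F_1(e)$.
\end{proof}

Assume that $kc>0$.
A \emph{marked graph} is a weighted graph on a disjoint union $O=P\cup Q$, together with a random subset $N\subseteq O$.
We require that $|P|=|Q|=c$ and that there are no edges between $P$ and $Q$.
Its \emph{extension} is the random graph obtained by adding a vertex of weight $k$ whose set of neighbours in $O$ is $N$.
The values $e$ and $f$ of the marked graph are the expected values of $e$ and $f$ for the extension, namely
\begin{equation}\label{eq:marked}
e=k^2+e(O)+2k\,\EE|N|,\qquad f=k^3+f(O)+3k\,\EE\bigl(g(N)+k|N|\bigr),
\end{equation}
where
\[
g(N)\coloneqq|N|^2+2\sum_{i\in N,\ j\in O\setminus N,\ i\sim j}w_iw_j.
\]
We call $P$ and $Q$ the \emph{sides}.
A marked graph is \emph{discrete} if no two distinct vertices of $O$ are adjacent.

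\begin{proposition}[Discrete marked graphs]\label{prop:discrete}
Every discrete marked graph with $e\le e^*$ satisfies $f\ge F(e)$.
\end{proposition}

\begin{proof}
We regard the weights on each side as a list.
With $n\coloneqq\EE|N|$, the values are
\[
e=k^2+\sum_iw_i^2+2kn,\qquad f=k^3+\sum_iw_i^3+3k\bigl(\EE|N|^2+kn\bigr).
\]
By compactness, we may assume that the weights and the law of $N$ minimize $f$ for the given vertex set and the given $e$.
Delete the vertices of weight zero.
The law minimizes $\EE|N|^2$ subject to $\EE|N|=n$.
So we may assume that $N$ is deterministic, or that it takes two values whose weights are consecutive among the weights of all subsets of $O$.
Call a vertex \emph{marked} if it belongs to $N$ with positive probability.

In Steps 1 and 2 we show that either $(e,f)$ are the values of a simple configuration, in which case Lemma~\ref{lem:simple} applies, or there are blocks $m$ in $P$ and $m'$ in $Q$ with
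\begin{equation}\label{eq:star}
\max\{m,m'\}\le n\le m+m'.
\end{equation}

\emph{Step 1: $N$ is deterministic.}
Suppose that two marked vertices lie on the same side.
Move a little weight from the lighter to the heavier one.
This increases $e$ by some $y>0$ and, by \eqref{eq:two}, increases $f$ by at most $\frac32ny$.
Replacing $N$ by $\emptyset$ with probability $y/(2kn)$ restores $e$ and decreases $f$ by $\frac32(n+k)y$.
This contradicts minimality, so each side has at most one marked vertex.
If both sides have one, then \eqref{eq:star} holds.
Otherwise, adding $k$ to the marked block, or taking $k$ as a new block if $N=\emptyset$, gives a simple configuration with values $(e,f)$.

\emph{Step 2: $N$ takes two values.}
Let them be $N_1,N_2$, with probabilities $t_1,t_2>0$ and consecutive weights $n_1<n_2$.
Put $\zeta\coloneqq n_2-n_1$, $\theta\coloneqq\frac12(n_1+n_2+k)$ and $\Lambda(v)\coloneqq v^2+(k-2\theta)v$.
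We keep $\zeta$ and $\theta$ fixed in the following variation.
Up to an additive constant,
\begin{equation}\label{eq:lagr}
\tfrac13f-\theta e=\sum_i\bigl(\tfrac13w_i^3-\theta w_i^2\bigr)+kt_1\Lambda(|N_1|)+kt_2\Lambda(|N_2|).
\end{equation}
Let $i\ne j$ lie on the same side, and let $d_l\coloneqq\mathbf 1_{N_l}(i)-\mathbf 1_{N_l}(j)$ for $l=1,2$.
Move a weight $\varepsilon$ from $j$ to $i$, and keep $e$ fixed by moving a probability $\eta$ from $N_1$ to $N_2$.
This is possible for small $\varepsilon$ of either sign, with
\[
k\zeta\eta=-\varepsilon(w_i-w_j+kt_1d_1+kt_2d_2)+O(\varepsilon^2).
\]
After the change, $\Lambda(|N_2|)-\Lambda(|N_1|)=\varepsilon\zeta(d_1+d_2)+O(\varepsilon^2)$.
The coefficient of $\varepsilon$ in \eqref{eq:lagr} must vanish.
Since $\Lambda'(n_2)=-\Lambda'(n_1)=\zeta$, this says that
\[
V_i\coloneqq(w_i-\theta)^2+k\zeta\bigl(t_2\mathbf 1_{N_2}(i)-t_1\mathbf 1_{N_1}(i)\bigr)
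\]
is constant on each side.
The coefficient of $\varepsilon^2$ must be nonnegative:
\[
w_i+w_j-2\theta+k(t_1d_1^2+t_2d_2^2)-(d_1+d_2)(w_i-w_j+kt_1d_1+kt_2d_2)\ge0.
\]
In particular:
\begin{enumerate}
\item[(a)] if $d_1=d_2=0$, then $w_i+w_j\ge2\theta$;
\item[(b)] if $\{d_1,d_2\}=\{0,1\}$, then $w_j\ge\theta$;
\item[(c)] if $d_1=1$ and $d_2=-1$, then $w_i+w_j\ge n_1+n_2$.
\end{enumerate}
Suppose that $i$ and $j$ are both marked.
After possibly exchanging them, one of these three cases applies.
Case (a) is impossible, since there $w_i+w_j\le n_2<2\theta$.
In case (b), one of $N_1,N_2$ contains both vertices.
Then $w_j<n_2$, so $w_j\le n_1<\theta$ because $n_1,n_2$ are consecutive, and this case is impossible too.
In case (c) we get $N_1=\{i\}$ and $N_2=\{j\}$.

It follows that there are only two possibilities.
The first is that $N_1$ and $N_2$ lie on the same side and have at most one element each.
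Then $n_1$ and $n_2$ are blocks of this side, where we allow $n_1=0$.
Replacing them by $k+v$ and $n_1+n_2-v$, with $v\in[n_1,n_2]$, gives a path of simple configurations.
By \eqref{eq:two}, their values lie on a line.
The point $(e,f)$ is a convex combination of the values at the two ends of the path, so it is attained on the path.

The second possibility is that each side has exactly one marked vertex.
Let their weights be $m\ge m'$.
Since $n_1,n_2$ are consecutive, $(n_1,n_2)$ equals $(m,m+m')$ or $(m',m)$.
In the former case \eqref{eq:star} holds.
In the latter case the values of $V$ at the two marked vertices differ by $(m-m')(m+m'-2\theta)+k\zeta=0$.
So $V$ is constant on $O$, and $V>(m-\theta)^2$.
By (b), every unmarked vertex has weight at least $\theta$, and hence has the weight $r\coloneqq\theta+\sqrt V>m$.
Since $|P|=|Q|$, the difference $m-m'$ is an integer multiple of $r$.
This contradicts $0<m-m'<r$.

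\emph{Step 3: condition \eqref{eq:star} holds.}
Since $\EE|N|^2\ge n^2$, it suffices to find a simple configuration with the same $e$ whose value of $f$ is at most
\begin{equation}\label{eq:target}
k^3+\sum_iw_i^3+3kn(n+k).
\end{equation}
Let $r$ and $r'$ be the largest of the remaining blocks in $P$ and in $Q$, or $0$ if there are none.
Condition \eqref{eq:star} is symmetric in the two sides, so we may assume that $m+r\ge m'+r'$.

Suppose that $r\ge n$.
Move the weight $n-m\in[0,m']$ from $r$ to $m$.
On $P$ this decreases $p_2$ by $y\coloneqq2(n-m)(r-n)$ and $p_3$ by $\frac32(m+r)y$.
We have $0\le y\le2m'(r-m')\le2m'(c-m')$.
By Lemma~\ref{lem:merge} with $a=m'$, we can increase $p_2$ on $Q$ by $y$ while $p_3$ increases by at most
\[
\tfrac32y\max\{m'+r',r\}\le\tfrac32(m+r)y.
\]
Now $P$ has a block of size $n$.
Adding $k$ to it gives the required configuration.

Suppose that $r<n$.
Then all blocks of $P$ are at most $n$.
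Append a block $k$ to $P$.
We have to increase the total $p_2$ by $2kn$, at a cost in $p_3$ of at most $\frac32(k+n)$ per unit.
Lemma~\ref{lem:merge} with $a=k$ does this within the first list, unless that list becomes a single block before $2kn$ is reached.
In that event $2kn>2kc$, and we gain the rest within $Q$, which is possible because $e\le e^*$.
By the same lemma, the cost there is at most $\frac32c<\frac32n$ per unit.
This proves the bound \eqref{eq:target}.
\end{proof}

\begin{proposition}[General marked graphs]\label{prop:marked}
Every marked graph with $e<e^*$ satisfies $f\ge F(e)$.
\end{proposition}

\begin{proof}
Let $e_0<e^*$ and $f_0$ be the values of a marked graph with $\nu_0$ vertices.
For $\lambda>0$, minimize
\[
J\coloneqq f+\lambda(e-e_0)^2+\frac{\nu}{8\lambda^3}
\]
over all marked graphs, where $\nu$ is the number of vertices.
The last term bounds $\nu$, so a minimizer exists by compactness, and all its weights are positive.
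It satisfies $f+\lambda(e-e_0)^2\le f_0+\nu_0/(8\lambda^3)$.
Thus $e\to e_0$ and $\limsup f\le f_0$ as $\lambda\to\infty$.
By lower semicontinuity, it suffices to prove $f\ge F(e)$ for a minimizer with $e<e^*$.

Fix such a minimizer and put $\theta\coloneqq-\frac23\lambda(e-e_0)$.
If $e$ and $f$ change by $\delta e$ and $\delta f$, then the first two terms of $J$ change by
\begin{equation}\label{eq:dJ}
\delta f-3\theta\,\delta e+\lambda(\delta e)^2.
\end{equation}
For $i,j\in O$, let $S_{ij}\coloneqq1$ if $i\sim j$ and $S_{ij}\coloneqq-1$ otherwise.
Let $\Delta_{ij}$ be the expected weight of the set of vertices of the extension that are adjacent to exactly one of $i,j$.
Then $\Delta_{ii}=0$, and $\Delta$ satisfies the triangle inequality.

\emph{Step 1: changing an edge.}
We claim that distinct vertices $p,q$ on the same side satisfy
\begin{equation}\label{eq:edge}
S_{pq}(\Delta_{pq}-\theta)<0.
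\end{equation}
Suppose not, let $w_p\le w_q$, and put $\omega\coloneqq\min\{w_p,1/(2\lambda)\}$.
If $\omega<w_p$, split $p$ into two adjacent copies of weights $\omega$ and $w_p-\omega$, with the same neighbours and the same membership in $N$.
This changes neither $e$ nor $f$.
Let $p$ now denote the vertex of weight $\omega$, and reverse the relation between $p$ and $q$.
A triple $p,q,l$ of distinct vertices changes its contribution to $f$ exactly when $l$ is adjacent to precisely one of $p,q$.
The triples $p,p,q$ and $p,q,q$ also change.
The vertices $p,q$ themselves are counted in $\Delta_{pq}$ only when $S_{pq}=-1$, so in both cases
\[
\delta e=-2S_{pq}\,\omega w_q,\qquad\delta f=-6S_{pq}\Delta_{pq}\,\omega w_q-3\omega w_q(\omega+w_q).
\]
Hence \eqref{eq:dJ} is at most $-3\omega w_q(\omega+w_q)+4\lambda\omega^2w_q^2\le-3\omega^3$.
A vertex was added only if $\omega^3=1/(8\lambda^3)$.
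So $J$ decreases in either case, which is a contradiction.

\emph{Step 2: adjacency is transitive on $O$.}
Suppose that $q\sim p\sim q'$ and $q\not\sim q'$.
These three vertices are distinct and lie on one side.
Put $a\coloneqq\Delta_{pq}$ and $a'\coloneqq\Delta_{pq'}$.
By \eqref{eq:edge}, we have $\max\{a,a'\}<\theta<\Delta_{qq'}\le a+a'$.
Therefore
\begin{equation}\label{eq:h}
0<h\coloneqq a+a'+\Delta_{qq'}-2\theta<2\min\{a,a'\}.
\end{equation}
The vectors $v$ supported on $\{p,q,q'\}$ with $\sum_iv_i=0$ form a plane.
Choose $v\ne0$ in this plane such that replacing the weights $w$ by $w+\varepsilon v$ changes $e$ only by $O(\varepsilon^2)$.

For given $i,j$, a triple $i,j,l$ counts in $f$ when $l$ lies in the union of the neighbourhoods of $i$ and $j$ if $i\sim j$, and in their intersection otherwise.
The expected weight of these $l$ is $\frac12(d_i+d_j+S_{ij}\Delta_{ij})$, where $d_i$ is the expected weight of the neighbourhood of $i$ in the extension.
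The indicator of $i\sim j$ is $\frac12(1+S_{ij})$.
Since $\sum_iv_i=0$, the coefficient of $\varepsilon^2$ in \eqref{eq:dJ} is
\[
\tfrac32\sum_{i,j}v_iv_jS_{ij}(\Delta_{ij}-\theta)=-3\bigl(av_q^2+a'v_{q'}^2+hv_qv_{q'}\bigr).
\]
By \eqref{eq:h} this is negative, which contradicts minimality.

\emph{Step 3: passing to a discrete graph.}
By Step 2, the graph on $O$ is a disjoint union of cliques $O_i$.
Replace each clique by one vertex of weight $|O_i|$.
Given $N$, put these vertices into a new set $N'$ independently, with probabilities $|N\cap O_i|/|O_i|$.
Conditionally on $N$, the weight $|N'|$ has mean $|N|$ and second moment
\[
|N|^2+\sum_i|N\cap O_i|\,|O_i\setminus N|\le g(N).
\]
By \eqref{eq:marked}, we obtain a discrete marked graph with the same $e$ and no larger $f$.
Proposition~\ref{prop:discrete} finishes the proof.
\end{proof}

\begin{proposition}[Lower bound for $\tau\le k^2$]\label{prop:low}
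Every copula with $\tau\le k^2$ satisfies $\rho\ge L(\beta,\tau)$.
\end{proposition}

\begin{proof}
Here $k=0$ and $c=0$ are allowed.
The cyclic shift $M_{1-c}\ominus M_c$ has $e=e^*$ and $B=0$, and its values are those of a simple configuration.
Since $B\ge0$ for every copula, Lemmas~\ref{lem:ef} and~\ref{lem:simple} settle the case $e=e^*$.

Let $e<e^*$.
By lower semicontinuity of $F$, we may replace the copula $C$ by $C^{[n]}$.
Then $A$, $D$, $P$, $Q$ become sets of vertices of the associated weighted graph.
Let $N$ be the set of neighbours in $O$ of a vertex of $K$ drawn with probability proportional to its weight, and let $N\coloneqq\emptyset$ if $k=0$.
Put
\[
Y\coloneqq2k\,\EE|N|,\qquad Z\coloneqq3k\,\EE\bigl(g(N)+k|N|\bigr)\ge\tfrac32kY.
\]
The triples with exactly one entry in $K$ contribute $3k\,\EE g(N)$ to $f$.
Next, consider a vertex of $O$ whose neighbours have weight $a$ in $A$ and $a'$ in $D$.
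Since $A$ is completely joined to $D$, the ordered pairs in $K$ that form a counted triple with this vertex have weight at least
\[
(a+a')^2+2a(b-a')+2a'(b-a)=k(a+a')+(a-a')^2.
\]
So the triples with exactly two entries in $K$ contribute at least $3k^2\,\EE|N|$.
Together with \eqref{eq:oplus}, this gives
\begin{align*}
e&=2b^2+e(A)+e(D)+e(P)+e(Q)+Y,\\
f&\ge6b^3+f(A)+f(D)+f(P)+f(Q)+Z.
\end{align*}
Let $Y_0\coloneqq\min\{Y,\,2b^2-e(A)-e(D)\}$.
Choose $x_1\in[e(A),b^2]$ and $x_2\in[e(D),b^2]$ with $x_1+x_2=e(A)+e(D)+Y_0$.
By \eqref{eq:SPT} and \eqref{eq:slope},
\[
f\ge6b^3+\psi_b(x_1)+\psi_b(x_2)+f(P)+f(Q)+Z-\tfrac32bY_0.
\]
If $Y_0=Y$, then $Z\ge\frac32bY_0$, and \eqref{eq:SPT} for $P$ and $Q$ gives $f\ge F_1(e)$.
If $Y_0<Y$, then $kc>0$ and $x_1=x_2=b^2$.
With $t\coloneqq Y_0/Y$ we have $tZ\ge\frac32bY_0$, so
\[
e=k^2+e(O)+(1-t)Y,\qquad f\ge k^3+f(O)+(1-t)Z.
\]
The right-hand sides are the values of the marked graph on $O$ in which $N$ is replaced by $\emptyset$ with probability $t$.
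Hence $f\ge F(e)$ by Proposition~\ref{prop:marked}.
\end{proof}

\section{Proof of the main result and some corollaries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta\in[-1,1]$.
By Proposition~\ref{prop:known}(i), only values $\tau_0\in[k^2-1,1-4c^2]$ of Kendall's tau can occur.
For such a value, Propositions~\ref{prop:seed-low}, \ref{prop:seed-high}, \ref{prop:high} and~\ref{prop:low} show that the least possible $\rho$ is $L(\beta,\tau_0)$, and that it is attained by a shuffle $C_0$.
Reflecting one coordinate shows that the greatest possible $\rho$ is $-L(-\beta,-\tau_0)$, attained by a shuffle $C_1$.
The definitions give
\[
L(\beta,k^2-1)=12b^3-1,\qquad L(\beta,1-4c^2)=1-12c^3.
\]
Replacing $\beta$ by $-\beta$ exchanges $b$ and $c$, so the two bounds coincide at both extreme values of $\tau_0$.

It remains to attain $(\beta,\tau_0,\rho_0)$ when $\tau(C^-)<\tau_0<\tau(C^+)$ and $\rho(C_0)<\rho_0<\rho(C_1)$.
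For $u\in[0,1]$ let $C_u\coloneqq(1-u)C_0+uC_1$, and define
\[
H(u,v)\coloneqq\begin{cases}(1+v)C_u-vC^-;&-1\le v\le0,\\(1-v)C_u+vC^+;&0\le v\le1.\end{cases}
\]
All these copulas have the given $\beta$.
The function $v\mapsto\tau(H(u,v))$ is nondecreasing and is a polynomial on each half of $[-1,1]$.
It is below $\tau_0$ at $v=-1$ and above $\tau_0$ at $v=1$.
So it takes the value $\tau_0$ at exactly one point $v(u)\in(-1,1)$.
By uniqueness and compactness $v(u)$ is continuous, and $v(0)=v(1)=0$.

For small $\varepsilon>0$, consider the copulas $H(u,v(u)+t)$ with $(u,t)\in[0,1]\times[-\varepsilon,\varepsilon]$.
They satisfy $\tau<\tau_0$ for $t=-\varepsilon$ and $\tau>\tau_0$ for $t=\varepsilon$.
They also satisfy $\rho<\rho_0$ for $u=0$ and $\rho>\rho_0$ for $u=1$.
For a sufficiently large even $n$, the same strict inequalities hold for the shuffles $H(u,v(u)+t)^{[n]}$, whose coefficients depend continuously on $(u,t)$.
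By the Poincar\'e--Miranda theorem \cite{Kulp}, one of these shuffles has $\tau=\tau_0$ and $\rho=\rho_0$.
\end{proof}

We next reduce the evaluation of \eqref{eq:L-low} to a finite comparison.
In \eqref{eq:F}, let $s_i$ denote the subscript of the function $\psi$ that is applied to $x_i$.

\begin{corollary}[A finite formula for the boundary]\label{cor:finite}
Let $k^2-1<\tau\le k^2$ and $e=\frac12(1+\tau)$.
The value $F(e)=\min\{F_1(e),F_2(e)\}$ is attained in \eqref{eq:F} at a point where all variables except at most one have the form
\[
x_i=\frac{s_i^2}{n_i},\qquad n_i\in\mathbb N,\quad1\le n_i\le\frac{4}{1+\tau-k^2}.
\]
\end{corollary}

\begin{proof}
We work with $F_1$ if $F_1(e)\le F_2(e)$, and with $F_2$ otherwise.
In the second case $k>0$, since $F_1=F_2$ for $k=0$.
Moreover, no minimizer then has $x_1=x_*$: the corresponding prototype would have a block equal to $k$, which gives a value of at least $F_1(e)$, as in Lemma~\ref{lem:simple}.
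So the constraint $x_1\ge x_*$ is never active at a minimizer.

Suppose that two variables of a minimizer lie in the interiors of the intervals in \eqref{eq:psi}.
Move them in opposite directions.
The objective is concave along this segment and has an interior minimum, so it is constant, and we may continue until one variable reaches an endpoint.
Thus all variables but one can be taken of the form $s_i^2/n_i$.
Here we let $n_i=1$ if $s_i=0$, and $n_i=\infty$ if $x_i=0<s_i$.

Let $R$ be the largest block in the corresponding prototypes, and let it belong to $x_j$.
Since $\sum_is_i=1$, we have $R\ge\sum_ix_i\ge e-2b^2=\frac12(1+\tau-k^2)$.
Splitting a small piece off this block shows, by \eqref{eq:two} and Lemma~\ref{lem:proto}, that $\psi_{s_j}(x_j-y)\le\psi_{s_j}(x_j)-\frac32Ry$ for small $y>0$.
Suppose that $n_i\ge2$ and $s_i/n_i<R/2$.
Then $i\ne j$, and the right derivative of $\psi_{s_i}$ at $x_i$ is $3s_i/n_i<\frac32R$.
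So moving $y$ from $x_j$ to $x_i$ would decrease the objective.
Hence $n_i=1$ or $n_i\le2s_i/R$, and the claim follows.
\end{proof}

On a band below the curve of cyclic shifts the boundary is linear in $\tau$.

\begin{corollary}[A refinement of the inequality of Daniels]\label{cor:daniels}
Every copula satisfies
\begin{equation}\label{eq:daniels}
1+2\rho-3\tau\ge\tfrac3{16}(1-\beta)\bigl((1+\beta)^2-4\tau\bigr).
\end{equation}
Equality is attained for every $\beta\in[-1,1]$ and every $\tau$ with $(1+\beta)(3\beta-1)\le4\tau\le(1+\beta)^2$.
\end{corollary}

\begin{proof}
The right-hand side is $3c(k^2-\tau)$ and the left-hand side is $12B\ge0$, so we may assume that $\tau\le k^2$.
Then \eqref{eq:daniels} is equivalent to
\[
f\ge c^3+(1-c)^3-\tfrac32(1-c)(e^*-e).
\]
By Proposition~\ref{prop:low}, it suffices to check this for $f=F_1(e)$ and for $f=F_2(e)$.
All $s_i$ are at most $1-c$, so \eqref{eq:slope} reduces the check to the case $x_i=s_i^2$ for all $i$.
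The values $(e,f)$ are then $(p_2,p_3)$ for the lists $(k,c,c)$ and $(1-c,c)$, and equality holds for both by \eqref{eq:two}.
For the same reason, equality holds for the shuffles $M_{c-m}\ominus M_{k+m}\ominus M_c$ with $0\le m\le c$.
They have the prescribed $\beta$, and their values $\tau=k^2-4(c-m)(k+m)$ cover $[k^2-4kc,k^2]$, which is the stated range.
\end{proof}

\begin{example}\label{ex:zero}
Let $\beta=0$, so that the four quadrants are equally likely.
Corollary~\ref{cor:daniels} and its reflection give
\[
\bigl|\rho-\tfrac98\tau\bigr|\le\tfrac{13}{32},
\]
and for $|\tau|\le\frac14$ this is the exact range of $\rho$.
In particular, $(0,0,-\frac12)\notin\Om$.
However, each planar projection of this point is attainable.
The independence copula has $\beta=\tau=0$, and $M_{1/2}\ominus M_{1/2}$ has $\tau=0$ and $\rho=-\frac12$.
For $\beta=0$, the mixtures of $C^-$ and $C^+$ give all $\rho\in[-\frac{13}{16},\frac{13}{16}]$.
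\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} describes all relations between the values of the three coefficients compared by Kruskal.
It also shows that the two coefficients of Spearman interact with $\beta$ and $\tau$ in different ways.
For a fixed footrule, the attainable pairs $(\beta,\tau)$ form a rectangle \cite{FeTr26}.
For a fixed rho they need not, as the value $\rho=-\frac12$ in Example~\ref{ex:zero} shows.

The proofs use that the unit square is cut at the medians, so that opposite quadrants have equal measure.
This enters the count in Section~\ref{sec:high}, the contraction of $K$ in Proposition~\ref{prop:low}, and Steps 2 and 3 of Proposition~\ref{prop:discrete}.
We have not determined the $(\tau,\rho)$-region of the copulas with a prescribed value at a point other than $(\frac12,\frac12)$, and further extremal families may be needed there.
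It would also be useful to have a direct rule for the optimal integers in Corollary~\ref{cor:finite}, which might lead to a formula for the volume of $\Om$.

\end{document}
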